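# A Cubic Law for the Gain Margin of Midpoint PID Passivity-based Control of Averaged Power Converters: Fast Sampling and Bounded Duty Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete time PID Passivity-based Controller (PID-PBC) of Moreschini, He, Ortega, Lu and Li globally stabilizes, for all gains, the implicit midpoint model of a power converter. We ask how much gain it tolerates when it drives the continuous time averaged converter through a zero-order hold, and answer as the sampling time $\delta$ tends to zero. We assume their damping injection condition and a full-rank input matrix, and keep the duty ratio in a compact convex set with a conditioning anti-windup. The global margin for the proportional gain, normalized by the derivative action, is then $(24+o(1))/(\mu\delta^3)$ when an explicit constant $\mu$ is positive, and is infinite when $\mu<0$. Stability below the margin is proved for normalized gains bounded away from zero, integral times of at least $\delta/2$, and derivative times below a fixed bound. With one input, every gain above the margin produces a period-two oscillation. With several inputs, a common integral time and a structured derivative gain, the same constant is optimal over proportional gain matrices. For one input we also find the local margin, which can be strictly larger, and the least derivative time that restores an unlimited proportional gain.

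## 1 Introduction

A main attraction of passivity-based control of power converters is that stability does not depend on the tuning. The incremental model of the averaged converter is passive, so a PID acting on its passive output is globally stabilizing for all positive gains [2–4]. This is a continuous time (CT) property, and sampling destroys it.

A discrete time (DT) counterpart was obtained in [1] by applying the implicit midpoint rule to both the converter and the PID. Two features of an implementation lie outside that result.

**(F1)** The converter follows its CT flow between samples. The successor state in the control law is therefore only a *prediction*, and the gains multiply the prediction error.

**(F2)** The duty ratio is *bounded*.

This leads to our question: *what is the true gain margin of the midpoint PID-PBC?*

Several lines of work are related. Designs based on approximate DT models give semiglobal practical or semiglobal exponential stability under fast sampling [5,6], and global results exist for plants with a compact absorbing set [7]. These are sufficient conditions and do not locate the largest admissible gain. The passivity lost under sampling is bounded in [8], and the loss can be avoided by averaging the output along the exact flow [9,10], which gives a different controller. Midpoint prediction was used for mechanical systems in [11], where simulations show that it enlarges the admissible gains. An exact fast-sampling criterion for linear plants with fixed PID gains and a backward-difference derivative is given in [12]. Finally, a locally stable saturated DT loop may have periodic solutions [13]. To our knowledge, no sharp global gain margin is available for a midpoint controller acting on a nonlinear plant.

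Our contributions hold for small $\delta$, under Assumptions 1 and 2 and the gain structure (6) below.

- **C1** We construct a storage function for the exactly sampled converter with the predicted output. The resulting shortage of passivity is of order $\delta^3$, with an explicit coefficient $\mu/24$.
- **C2** For $\mu>0$ we prove global asymptotic stability for normalized gains up to $(24-o(1))/(\mu\delta^3)$, under the side conditions (15). Period-two solutions show that the constant cannot be improved.
- **C3** For one input, the local margin is given by the same formula with a constant $\mu_0\le\mu$. For a Buck-Boost converter in boost mode, with $\mu_0>0$, linearization overestimates the global margin by a factor of at least two.
- **C4** For one input and $\mu>0$, a derivative time of order $\delta^3$ removes the upper limit on the proportional gain. On the other hand, if the duty ratio of a converter such as the Buck-Boost is left unbounded, global stability is lost at a gain of order $1/\delta$.

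Section 2 sets up the sampled loop. Sections 3 and 4 treat the passivity of the converter and of the controller. Section 5 contains the main results, Section 6 applies them to the Buck-Boost converter, and Section 7 concludes.

**Notation.** $|\cdot|$ and $\|\cdot\|$ are the Euclidean and induced norms, and $h:=\delta/2$. For a sequence, $\Delta s_k:=s_{k+1}-s_k$ and $\bar s_k:=(s_k+s_{k+1})/2$. The index $k$ is omitted within one step. $N_V(v)$ is the normal cone to a convex set $V$ at $v\in V$. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on the converter, on $V$ and on numbers fixed in the statement being proved. They do not depend on $\delta$, the gains or the state.

## 2 Preliminaries

### 2.1 CT power converter model

As in [1], consider

$$\dot x=\Big(J_0-R+\sum_{i=1}^m u_iJ_i\Big)Qx+\Big(G_0+\sum_{i=1}^m u_iG_i\Big)E,\tag{1}$$

with $x\in\mathbb R^n$, $J_i=-J_i^\top$, $R=R^\top\ge0$ and $Q=Q^\top>0$. The parameters are known and the state is measured at the times $k\delta$. Let $(x^\star,u^\star)$ be an equilibrium and let $g^\star$ have columns $J_iQx^\star+G_iE$.

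In the coordinates $e:=Q^{1/2}(x-x^\star)$ and $v:=u-u^\star$, the model is

$$\dot e=A_ve+Bv,\qquad A_v:=J-D+S(v),\tag{2}$$

where $B:=Q^{1/2}g^\star$, $D:=Q^{1/2}RQ^{1/2}$ and

$$J:=Q^{1/2}\Big(J_0+\sum_iu_i^\star J_i\Big)Q^{1/2},\qquad S(v):=\sum_iv_iQ^{1/2}J_iQ^{1/2}.$$

Since $J$ and $S(v)$ are skew-symmetric, $\|\exp(tA_v)\|\le1$ and $\|(I-tA_v)^{-1}\|\le1$ for $t\ge0$.

**Assumption 1.** $B$ has full column rank and $D+BB^\top>0$.

The inequality is equivalent to the damping injection condition of [1]. We write $B^+:=(B^\top B)^{-1}B^\top$.

**Assumption 2.** The admissible values of $v$ form a compact convex set $V$ with $0$ in its interior.

A typical choice is $V=[0,1]^m-u^\star$. Let $a>0$ be the distance from $0$ to the boundary of $V$. Since $a\lambda/|\lambda|\in V$ for $\lambda\ne0$,

$$v^\top\lambda\ge a|\lambda|\qquad\text{for all }\lambda\in N_V(v).\tag{3}$$

These assumptions allow unbounded open-loop trajectories, as in the Buck-Boost converter with $u=1$.

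### 2.2 The DT PID-PBC with a bounded duty ratio

Let $e_k:=e(k\delta)$ and $v(t)=v_k$ on $[k\delta,(k+1)\delta)$. From the measurement $e_k$, the controller computes the predicted midpoint and output

$$z_k=e_k+h(A_{v_k}z_k+Bv_k),\qquad y_k=B^\top z_k,\tag{4}$$

jointly with

$$\begin{aligned}
u_k&=-K_Pp_k-K_I\bar\xi_k-K_DB^\top(A_{v_k}z_k+Bv_k),\qquad \xi_{k+1}=\xi_k+\delta p_k,\\
p_k&=y_k+\lambda_k,\qquad v_k\in V,\qquad \lambda_k\in N_V(v_k).
\end{aligned}\tag{5}$$

In the interior of $V$ we have $\lambda_k=0$, and (4), (5) is the controller of [1], with the successor state supplied by the midpoint model. The multiplier $\lambda_k$ implements the conditioning anti-windup of [14].

We take gains of the form

$$K_P=K_P^\top>0,\qquad K_I=K_P/T_I,\qquad K_D=d\,(B^\top B)^{-1},\tag{6}$$

with scalars $T_I>0$ and $d\ge0$. This is no restriction when $m=1$. Define the *normalized gain* $K$ and auxiliary quantities by

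$$K:=\frac{K_P}{1+d},\quad \gamma:=\frac d{1+d},\quad w_k:=-\frac{K_I\xi_k+u^\star}{1+d},\quad r_k:=\gamma B^+A_{v_k}z_k.$$

The first line of (5) becomes

$$v+r=\bar w-Kp,\qquad \Delta w=-\delta Kp/T_I.\tag{7}$$

Equivalently, with $\rho:=(T_I-h)/(T_I+h)$,

$$(1+h/T_I)Kp_k=w_k-v_k-r_k,\qquad w_{k+1}=\rho w_k+(1-\rho)(v_k+r_k).\tag{8}$$

We call (2), (4), (5) the *sampled loop*. Its state is $(e_k,w_k)$ and the desired equilibrium is the origin. Stability statements refer to all solutions of the implicit equations. Between samples, $|e(t)|\le|e_k|+\delta|Bv_k|$.

### 2.3 Exact sampling and midpoint prediction

Let $\Theta(X):=X^{-1}\tanh X=I-X^2/3+\cdots$, an even analytic matrix function.

**Lemma 2.1.** *Let $X:=hA_v$ satisfy $\|X\|\le1/2$ and put $F:=A_v\bar e+Bv$. The pair $(e_k,e_{k+1})$ is a step of (2) with input $v$ if and only if the first identity below holds, and then so does the second:*

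$$\Delta e=\delta\,\Theta(X)F,\qquad z=\bar e+h(I-X)^{-1}\big(I-\Theta(X)\big)F.\tag{9}$$

*Proof.* With $\Psi:=\int_0^\delta\exp(tA_v)\,dt$, a step is characterized by $\Delta e=\Psi(A_ve_k+Bv)$. Substituting $e_k=\bar e-\Delta e/2$ gives $\frac12(I+\exp 2X)\Delta e=\Psi F$, which is the first identity. By (4), $(I-X)z=\bar e-h\Theta F+hBv$. Hence $(I-X)(z-\bar e)=h(I-\Theta)F$. ∎

For $v\in V$ and small $\delta$, expanding (9) gives, for every $e_k$,

$$\bar e=z-\frac{\delta^3}{24}A_v^2Bv+O(\delta^3|z|+\delta^4|v|),\qquad \frac{\Delta e}\delta=Bv+O(|z|+\delta^2|v|).\tag{10}$$

## 3 Shortage of Shifted Passivity of the Sampled Converter

The prediction error enters the energy balance through

$$q(v):=-v^\top B^\top A_v^2Bv=|(J+S(v))Bv|^2-|DBv|^2.$$

Its even and odd parts are

$$q_e(v)=|JBv|^2+|S(v)Bv|^2-|DBv|^2,\qquad q_o(v)=2(JBv)^\top S(v)Bv.$$

The two constants of the paper are

$$\mu:=\sup_{0\ne v\in V\cap(-V)}\frac{q_e(v)}{|v|^2},\qquad \mu_0:=\max_{|v|=1}\big(|JBv|^2-|DBv|^2\big)\le\mu.\tag{11}$$

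For one input, $\mu=\mu_0+a^2|S(1)B|^2$.

Using the energy as storage function would give the constant $\sup_Vq(v)/|v|^2$, which is in general larger than $\mu$. We correct the energy, in the spirit of the modified energies of geometric integration [15]. The correction removes both the odd part of $q$ and the inputs whose opposites are not admissible.

**Proposition 3.1.** *Let Assumptions 1 and 2 hold and fix $\bar\mu>\mu$. For all small $\delta$ there is a function $W$ with $|W(e)-\frac12|e|^2|\le C\delta^2|e|^2$ such that every step of (2), (4) with $v\in V$ satisfies*

$$\frac1\delta\Delta W\le v^\top y-z^\top Dz+\frac{\bar\mu\delta^3}{24}|v|^2+C\delta|z|^2.\tag{12}$$

*Proof.* Put $\mathcal E:=\delta|z|^2+\delta^2|z||v|+\delta^4|v|^2$. By (9) and skew-symmetry,

$$\frac1{2\delta}\Delta|e|^2=\bar e^\top\Theta F=v^\top B^\top\bar e-\bar e^\top D\bar e+O\big(\delta^2|\bar e|(|\bar e|+|v|)\big).$$

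Inserting (10),

$$\frac1{2\delta}\Delta|e|^2=v^\top y-z^\top Dz+\frac{\delta^3}{24}q(v)+O(\mathcal E).\tag{13}$$

Fix $\mu'\in(\mu,\bar\mu)$. The set $\{v\in V:|v|\ge a,\ q_e(v)\ge\mu'|v|^2\}$ is compact and disjoint from $-V$. Also $q_e(v)\le\mu|v|^2$ for $|v|\le a$. Hence there is $M>0$ such that

$$q_e(v)-M\operatorname{dist}(-v,V)^2\le\mu'|v|^2\qquad\text{on }V.$$

Take a smooth, even, compactly supported $\varphi$ equal to one on $V\cup(-V)$, and set

$$\psi(v):=\varphi(v)\big[q_o(v)+M\operatorname{dist}(-v,V)^2-M\operatorname{dist}(v,V)^2\big].$$

Then $\psi$ is odd and $q(v)-\psi(v)\le\mu'|v|^2$ on $V$. The squared distance to a closed convex set has a Lipschitz gradient, so $\nabla\psi$ is globally Lipschitz. Since $\nabla\psi(0)=0$,

$$|\psi(v+s)-\psi(v)|\le C|s|(|v|+|s|)\qquad\text{for all }v,s\in\mathbb R^m.$$

Define

$$W(e):=\frac12|e|^2-\frac{\delta^4}{48}\,\psi\big(B^+e/h\big).$$

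The stated bound on $W$ follows from $|\psi(s)|\le C|s|^2$. By (10), $B^+e_{k+1}/h=v+s_1$ and $B^+e_k/h=-v+s_0$, with $s_0,s_1=O(|z|/\delta+\delta^2|v|)$. Since $\psi$ is odd,

$$\frac{\delta^3}{48}\,\Delta\psi(B^+e/h)=\frac{\delta^3}{24}\psi(v)+O(\mathcal E).$$

Subtract this from (13). Young's inequality gives $O(\mathcal E)\le(\bar\mu-\mu')\delta^3|v|^2/24+C\delta|z|^2$ for small $\delta$, and (12) follows. ∎

## 4 Solvability and Shifted Passivity of the Constrained DT PID

The controller is implicit, so we first check that it defines a duty ratio. Item (iii) adapts the passivity computation of [1] to the constraint.

**Proposition 4.1.** *Let Assumptions 1 and 2 and (6) hold.*

**(i)** *Equations (4), (5) have a solution for every state, every $\delta>0$ and all gains.*

**(ii)** *Fix a scalar $K_0>0$. If $\delta$ is small, $K\ge K_0I$ and $|e_k|\le\delta^{2/3}$, the solution is unique.*

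**(iii)** *The function $H_c:=\frac12T_I\,w^\top K^{-1}w$ satisfies*

$$\frac1\delta\Delta H_c=-v^\top y-v^\top\lambda-p^\top Kp-r^\top p.\tag{14}$$

*Proof.* (i) By (4), $z$, $y$ and $r$ are continuous functions of $v$. By (8), $v$ is a solution if and only if it is the projection of $w-r-(1+h/T_I)Ky$ onto $V$ in the inner product defined by $K^{-1}$. Brouwer's theorem gives such a $v$.

(ii) Consider two solutions, the second one primed, and put $s:=v-v'$. Both $z$ and $z'$ are $O(\delta^{2/3})$. From $(I-hA_v)(z-z')=h(Bs+S(s)z')$ we get

$$z-z'=hBs+O(\delta^{5/3}|s|),\qquad r-r'=O(\delta^{2/3}|s|).$$

Monotonicity of the normal cone gives $s^\top(p-p')\ge s^\top B^\top(z-z')\ge c\delta|s|^2$. On the other hand, (8) and completion of squares give

$$s^\top(p-p')=-\frac{s^\top K^{-1}(s+r-r')}{1+h/T_I}\le\frac{|r-r'|^2}{4K_0}\le C\delta^{4/3}|s|^2.$$

Thus $s=0$ for small $\delta$, and $v$ determines the other variables.

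(iii) By (7), $\Delta H_c/\delta=-\bar w^\top p=-(v+r+Kp)^\top p$. Now use $p=y+\lambda$. ∎

For $d=0$, adding (14) to the energy balance of the midpoint model gives global stability of that model for all PI gains. The limits found below are therefore caused by (F1), and not by the anti-windup.

## 5 Closed-Loop Stability

Assumptions 1 and 2 and the structure (6) hold throughout this section, except that Assumption 2 is dropped in Proposition 5.2(iii).

### 5.1 Global stability below the margin

**Proposition 5.1.** *Fix $K_0>0$ and $\kappa>0$ with $\kappa\mu<1$. There exist $\theta,\delta_0>0$ such that the following holds whenever $\delta\le\delta_0$ and*

$$K\ge K_0I,\qquad T_I\ge\delta/2,\qquad dI\le\theta K_P.\tag{15}$$

**(i)** *If $K\le24\kappa\,\delta^{-3}I$, the equilibrium of the sampled loop is globally asymptotically stable and locally exponentially stable.*

**(ii)** *If $\mu<0$, the same is true with no upper bound on $K$.*

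*Proof.* Let $\underline K$ be the smallest eigenvalue of $K$, and take $\theta\le1$. By (15), $\gamma\le\theta\underline K$ and $0\le\rho<1$. The constants below do not depend on $\theta$.

*Step 1: an absorbing ball independent of $\delta$ and of the gains.* Let $\Omega_k:=|w_k|/\underline K$. From $|z_k|\le|e_k|+C\delta$ and (8),

$$|v_k+r_k|/\underline K\le C(1+\theta|e_k|),\qquad |p_k|\le\Omega_k+C(1+\theta|e_k|).\tag{16}$$

By (3), $v^\top y=v^\top p-v^\top\lambda\le C|p|-a|y|$. During the step, $|e(t)-z_k|\le C\delta(1+|e_k|)$. Using also $-e^\top De\le1-|D^{1/2}e|$, we obtain

$$\frac12\frac{\mathrm d}{\mathrm dt}|e|^2\le-a|B^\top z_k|-|D^{1/2}z_k|+C\big(1+|p_k|+\delta|e_k|\big).$$

By Assumption 1, $a|B^\top z|+|D^{1/2}z|\ge c|z|$. Thus, for small $\theta$ and $\delta$,

$$\Delta|e_k|^2\le\delta\big[-2c_1|e_k|+C_1(1+\Omega_k)\big].$$

If $c_1|e_k|\ge C_1(1+\Omega_k)$, this yields $|e_{k+1}|\le|e_k|-c_1\delta/2$. Otherwise $|e_{k+1}|\le|e_k|+C\delta\le b_k$, where $b_k:=C_2(1+\Omega_k)$ for a suitable $C_2$. Together with (8) and (16), this gives, for small $\theta$,

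$$|e_{k+1}|\le\max\{|e_k|-c_1\delta/2,\ b_k\},\qquad b_{k+1}\le\rho b_k+(1-\rho)\big(C_3+\tfrac12|e_k|\big).$$

Hence $\max\{|e_k|,b_k,2C_3\}$ is nonincreasing, so solutions are bounded. Moreover,

$$\limsup|e_k|\le\limsup b_k\le C_3+\tfrac12\limsup|e_k|.$$

Every solution therefore satisfies $|z_k|\le Z:=2C_3+2$ from some time on. This bound also holds whenever $|e_k|\le1$.

*Step 2: dissipation inside the ball.* Let $|z|\le Z$ and $P:=(p^\top Kp)^{1/2}$. From $|y|^2=y^\top p-y^\top\lambda$ we get $|y|^2\le|p|^2+C|\lambda|$. Assumption 1, (3) and $K\ge K_0I$ then give the first inequality in

$$|z|^2\le C\big(z^\top Dz+v^\top\lambda+P^2\big),\qquad |r^\top p|\le C\sqrt\theta\,|z|P.\tag{17}$$

The second follows from $|r|\le C\gamma|z|$ and $\gamma^2\le\gamma\le\theta\underline K$.

*Step 3: a strict Lyapunov function.* Choose $\bar\mu>\max\{\mu,0\}$ with $\kappa\bar\mu<1$, and let $\nu:=\bar\mu\delta^3/24$. In case (i), $\nu K\le\kappa\bar\mu I<I$. With $W$ from Proposition 3.1, define

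$$\mathcal L:=W+H_c-2\nu\,w^\top B^+e.$$

A cross term of this type is used in CT in [4]. Here its coefficient is chosen to complete a square with the shortage $\nu|v|^2$.

We have $\nu^2|w|^2\le2\nu H_c/T_I\le C\delta^2H_c$. Therefore $\mathcal L=(1+O(\delta))(\frac12|e|^2+H_c)$, which is positive definite. By (7) and (10),

$$\frac1\delta\Delta(w^\top B^+e)=\bar w^\top v+O\big(|\bar w|(|z|+\delta^2|v|)\big)-T_I^{-1}(Kp)^\top B^+\bar e.$$

With $N:=\sqrt\nu\,|\bar w|$, equation (7) also gives

$$\nu|v|^2-2\nu\,\bar w^\top v=\nu|Kp+r|^2-N^2.$$

Combining these identities with (12) and (14),

$$\begin{aligned}\frac{\Delta\mathcal L}\delta\le{}&-z^\top Dz-v^\top\lambda-P^2-N^2+\nu|Kp+r|^2\\&+|r^\top p|+C\delta|z|^2+C\nu|\bar w|(|z|+\delta^2|v|)+C\nu T_I^{-1}|Kp||\bar e|.\end{aligned}$$

Put $\Sigma:=|z|+P+N$. Since $\nu|Kp|^2\le\kappa\bar\mu P^2$, (7) gives $\sqrt\nu|v|\le C\Sigma$, and then (10) gives $|\bar e|\le C\Sigma$. Consequently,

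$$\begin{aligned}\nu|Kp+r|^2&\le\kappa\bar\mu P^2+C\delta^{3/2}\Sigma^2,\\ \nu|\bar w|(|z|+\delta^2|v|)&\le C\delta^{3/2}\Sigma^2,\\ \nu T_I^{-1}|Kp||\bar e|&\le C(\sqrt\nu/h)\,\Sigma^2\le C\sqrt\delta\,\Sigma^2.\end{aligned}$$

By (17), for $|z|\le Z$ and small $\theta$ and $\delta$,

$$\frac{\Delta\mathcal L}\delta\le-z^\top Dz-v^\top\lambda-(1-\kappa\bar\mu)P^2-N^2+C(\sqrt\theta+\sqrt\delta)\Sigma^2\le-c\Sigma^2.\tag{18}$$

Now fix $\delta$ and the gains. By (4) and (7), $|e_k|+|w_k|+|v_k|$ is bounded by a multiple of $\Sigma$. Hence $\mathcal L$ contracts by a fixed factor at each step with $|z_k|\le Z$. At those steps $|v_k|^2$ is bounded by a multiple of $\mathcal L_k$, because $c\delta\Sigma^2\le\mathcal L_k$. This proves local exponential stability and, with Step 1, global convergence.

For (ii), take $\bar\mu\in(\mu,0)$ and $\mathcal L:=W+H_c$. For $|z|\le Z$, (12), (14) and (17) give $\Delta\mathcal L/\delta\le-c(|z|^2+P^2+\delta^3|v|^2)$, and the argument ends in the same way. ∎

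### 5.2 Subharmonic oscillations above the margin

A *two-cycle* is a solution of the sampled loop with least period two. Its existence excludes global asymptotic stability.

**Proposition 5.2.** *In (i) and (ii), fix $\kappa>0$ with $\kappa\mu>1$. For all small $\delta$, uniformly in $T_I>0$ and $d\ge0$, the following hold.*

**(i)** *For some $K$ with $c\delta^{-3}I\le K\le24\kappa\,\delta^{-3}I$ there is a two-cycle whose inputs lie in the interior of $V$.*

**(ii)** *If $m=1$, for every $K\ge24\kappa\,\delta^{-3}$ there is a two-cycle with $u_k=u^\star+(-1)^ka+O(\delta)$.*

**(iii)** *If $m=1$, $S(1)B\ne0$ and the constraint is removed ($V=\mathbb R$), there is a two-cycle for some $K\in[c/\delta,C/\delta]$.*

*Proof.* We begin with a construction common to the three items. Let $\alpha\in\mathbb R^m\setminus\{0\}$, and let $\eta\ge\delta(1+|\alpha|)$ be small. Take $(\bar e,\sigma)$ in the ball $|\bar e|+|\sigma|\le\eta$, and put $v_\pm:=\sigma\pm\alpha$.

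With this common $\bar e$, formula (9) defines increments $\Delta_\pm$ and vectors $z_\pm$, hence also $y_\pm$ and $r_\pm$. All depend continuously on $(\bar e,\sigma,\alpha)$. For any such pair write $f^{\rm ev}:=(f_++f_-)/2$ and $f^{\rm od}:=(f_+-f_-)/2$.

We have $X_\pm=hA_\sigma\pm hS(\alpha)=O(\eta)$, so $\Theta^{\rm ev}=I+O(\eta^2)$. Since $\Theta$ is even and its derivative at $X$ is $O(\|X\|)$,

$$2\Theta^{\rm od}=\Theta\big(hS(\alpha)+hA_\sigma\big)-\Theta\big(hS(\alpha)-hA_\sigma\big)=O(\eta\delta).$$

Also $F^{\rm ev}=A_0\bar e+B\sigma+O(\eta^2)$ and $F^{\rm od}=O(|\alpha|)$. Finally, $hF_\pm=\pm hB\alpha+O(\eta^2)$, so (9) gives

$$z_\pm=\bar e\pm\frac{\delta^3}{24}A_{\pm\alpha}^2B\alpha+O(\eta^4).$$

Using $\Delta^{\rm ev}/\delta=\Theta^{\rm ev}F^{\rm ev}+\Theta^{\rm od}F^{\rm od}$, we conclude that

$$\Delta^{\rm ev}/\delta=A_0\bar e+B\sigma+O(\eta^2),\qquad y^{\rm ev}=B^\top\bar e+O(\eta^3),\tag{19}$$

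$$y^{\rm od}=-\frac{\delta^3}{24}\beta(\alpha)+O(\eta^4),\qquad r_\pm=O\big(\eta(1+|\alpha|)\big).\tag{20}$$

Here $\beta(\alpha):=-B^\top(A_0^2+S(\alpha)^2)B\alpha$, which satisfies $\alpha^\top\beta(\alpha)=q_e(\alpha)$.

The linear part of (19) is invertible. Indeed, $A_0\bar e+B\sigma=0$ and $B^\top\bar e=0$ imply $\bar e^\top D\bar e=0$, and Assumption 1 then gives $\bar e=0$ and $\sigma=0$. Inverting it turns the equations

$$\Delta^{\rm ev}=0,\qquad y^{\rm ev}=0\tag{21}$$

into a fixed-point problem for a continuous map of size $O(\eta^2)$ on the ball of radius $\eta$. Brouwer's theorem solves it for small $\eta$.

If $\Delta^{\rm ev}=0$, Lemma 2.1 shows that the inputs $v_\pm$ exchange the states $e_\pm:=\bar e-\Delta_\pm/2$. Suppose also that some $p\in\mathbb R^m$ satisfies

$$Kp=-(\alpha+r^{\rm od}),\qquad \lambda_\pm:=\pm p-y_\pm\in N_V(v_\pm).\tag{22}$$

Then $p_\pm:=\pm p$ and $w_\pm:=\sigma+r^{\rm ev}\pm hKp/T_I$ satisfy (7), and we have a two-cycle.

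(i) Fix $\alpha$ in the interior of $V\cap(-V)$ with $\kappa q_e(\alpha)>|\alpha|^2$. Take $\eta=\delta(1+|\alpha|)$ and solve (21). For small $\delta$, both $v_\pm$ are interior to $V$. Choose $p=y^{\rm od}$, so that $\lambda_\pm=0$. Put

$$\alpha':=\alpha+r^{\rm od},\qquad g:=-24\delta^{-3}y^{\rm od}-\alpha'/\kappa.$$

By (20), $g$ is bounded and $g^\top\alpha'=q_e(\alpha)-|\alpha|^2/\kappa+O(\delta)\ge c$. Define

$$K^{-1}:=\frac{\delta^3}{24}\Big(\frac1\kappa I+\frac{gg^\top}{g^\top\alpha'}\Big).$$

Then $K$ has the stated bounds and $K^{-1}\alpha'=-y^{\rm od}$, which gives (22).

(ii) Let $V=[v_{\min},v_{\max}]$ have center $\sigma_c$. Take $\eta=\delta(1+v_{\max}-v_{\min})$ and let $\alpha$ depend on $\sigma$:

$$\alpha:=\min\{v_{\max}-\sigma,\ \sigma-v_{\min}\}=a+O(\delta).$$

Define $p:=-(\alpha+r^{\rm od})/K$ and $\ell:=p-y^{\rm od}$. Since $\beta(a)=\mu a$ and $1/K\le\delta^3/(24\kappa)$, (20) gives

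$$0<\frac{\delta^3}{24}\big[a(\mu-1/\kappa)-C\delta\big]\le\ell\le C\delta^3.$$

Introduce a further unknown $s\in[-1,1]$ and replace (21) by

$$\Delta^{\rm ev}=0,\qquad y^{\rm ev}=-s\ell,\qquad s=\operatorname{sat}(s+\sigma-\sigma_c),$$

where sat is the projection onto $[-1,1]$. Brouwer's theorem applies on the product of the ball and $[-1,1]$. At a solution, $\lambda_\pm=(s\pm1)\ell$.

If $\lambda_+\ne0$, then $\lambda_+>0$ and $s>-1$. The last equation forces $\sigma\ge\sigma_c$, so $v_+=v_{\max}$. Likewise, $\lambda_-\ne0$ implies $\lambda_-<0$ and $v_-=v_{\min}$. Thus (22) holds.

(iii) Fix a small $\vartheta>0$. For $\delta\le\vartheta^2$, take $\alpha=\vartheta/\delta$ and $\eta=2\vartheta$, and solve (21). By (20),

$$-y^{\rm od}=\frac{\vartheta^3}{24}\big(|S(1)B|^2+O(\vartheta)\big),\qquad \alpha+r^{\rm od}=\frac\vartheta\delta\big(1+O(\vartheta)\big).$$

Hence (22) holds with $p=y^{\rm od}$ and $K=24(1+O(\vartheta))/(\vartheta^2|S(1)B|^2\delta)$. ∎

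Item (i), with $d=0$, shows that the constant in Proposition 5.1 is optimal for every $m$. That cycle never saturates, so it is also a solution for the unmodified controller of [1]. The cycles in (i) and (ii) have $e_\pm=O(\delta)$. By Proposition 4.1(ii), they cannot be avoided by choosing another root of the implicit equations.

The cycle in (iii) uses nonphysical duty ratios. It shows that the global cubic law needs (F2).

### 5.3 The local margin

**Proposition 5.3.**

**(i)** *Fix $K_0>0$ and $\kappa>0$ with $\kappa\mu_0<1$. There exist $\theta,\delta_0>0$ such that $\delta\le\delta_0$, (15) and $K\le24\kappa\,\delta^{-3}I$ imply local exponential stability.*

**(ii)** *Let $m=1$, and let $\delta>0$ be any sampling time for which $I+\exp(\delta A_0)$ is invertible. Put $\hat z:=h(I-hA_0)^{-1}(I-\Theta(hA_0))B$. The equilibrium is unstable if*

$$\chi:=1+K_PB^\top\hat z+K_DB^\top(A_0\hat z+B)<0.\tag{23}$$

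*In particular, if $\kappa>0$, $\kappa\mu_0>1$ and $\delta$ is small, it is unstable for all $K\ge24\kappa\,\delta^{-3}$.*

*Proof.* (i) Replace $V$ by a small ball $V'\subset V$ centered at $0$. The constant $\mu$ of $V'$ tends to $\mu_0$ as the radius tends to zero, so Proposition 5.1 applies to $V'$. Its proof shows that solutions starting near the origin keep $v_k$ in the interior of $V'$ and $|e_k|\le\delta^{2/3}$. They are therefore solutions for $V$, and by Proposition 4.1(ii) the only ones.

(ii) Set $\lambda=0$ and eliminate $z$ and $\xi_{k+1}$ from (4), (5). At the equilibrium, the resulting scalar equation has derivative

$$\chi_\infty:=1+(hK_P+h^2K_I+K_D)B^\top(I-hA_0)^{-1}B>0$$

with respect to $v$. It thus defines a smooth local closed-loop map. For real $\zeta\le-1$, let

$$z(\zeta):=(I-hA_0)^{-1}\Big[\big(\zeta I-\exp(\delta A_0)\big)^{-1}\int_0^\delta\exp(tA_0)\,dt+hI\Big]B.$$

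The linearized loop has an eigensolution with $v_k=\zeta^k$ whenever

$$1+\Big(K_P+hK_I\frac{\zeta+1}{\zeta-1}\Big)B^\top z(\zeta)+K_DB^\top\big(A_0z(\zeta)+B\big)=0.$$

The left side is continuous, equals $\chi$ at $\zeta=-1$, and tends to $\chi_\infty$ as $\zeta\to-\infty$. If $\chi<0$, there is an eigenvalue $\zeta<-1$, and the equilibrium is unstable.

The last claim follows from $\hat z=\frac{\delta^3}{24}A_0^2B+O(\delta^4)$, which gives

$$\frac\chi{1+d}=1+O(\delta^3)-\frac{\delta^3K}{24}\big(\mu_0+O(\delta)\big).\qquad∎$$

### 5.4 Recovering an unlimited gain margin

The derivative term is not needed for stability in CT. In the sampled loop it decides whether the proportional gain is limited.

**Corollary 5.1.** *Let $m=1$ and $\mu>0$, and define*

$$T_D:=\frac{K_D}{K_P},\qquad T_D^\star:=\frac{\mu\delta^3}{24|B|^2}.$$

*Fix $\varepsilon\in(0,1)$ and $K_0>0$. There is $T_{\max}>0$ such that, for all small $\delta$:*

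**(i)** *If $(1+\varepsilon)T_D^\star\le T_D\le T_{\max}$, the loop is globally asymptotically stable for all $K_P\ge2K_0$ and $T_I\ge\delta/2$.*

**(ii)** *If $T_D\le(1-\varepsilon)T_D^\star$, it has a two-cycle for all sufficiently large $K_P$.*

*Proof.* We have $1/K=1/K_P+|B|^2T_D$ and $d/K_P=|B|^2T_D$. For (i), apply Proposition 5.1 with $1/\kappa=(1+\varepsilon)\mu$ and $|B|^2T_{\max}=\min\{\theta,1/(2K_0)\}$. For (ii), apply Proposition 5.2(ii) with $1/\kappa=(1-\varepsilon/2)\mu$. ∎

## 6 Application to the Buck-Boost Converter

### 6.1 The two constants

Consider the converter of [1], with inductance $\mathsf L$, capacitance $\mathsf C$, load $\mathsf R$, source $V_{\rm in}$, voltage reference $V_{\rm o}>0$ and $u\in[0,1]$. Then

$$u^\star=\frac{V_{\rm o}}{V_{\rm o}+V_{\rm in}},\qquad i^\star=\frac{V_{\rm o}(V_{\rm o}+V_{\rm in})}{\mathsf RV_{\rm in}},\qquad B=\begin{bmatrix}(V_{\rm o}+V_{\rm in})/\sqrt{\mathsf L}\\-i^\star/\sqrt{\mathsf C}\end{bmatrix},$$

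and $D=\operatorname{diag}(0,1/(\mathsf{RC}))$. Both assumptions hold, with $a=\min\{u^\star,1-u^\star\}$, and

$$\mu_0=\frac{(1-u^\star)^2|B|^2}{\mathsf{LC}}-\frac{(i^\star)^2}{\mathsf R^2\mathsf C^3},\qquad \mu=\mu_0+\frac{a^2|B|^2}{\mathsf{LC}}.$$

In boost mode $a=1-u^\star$, so $\mu\ge2\mu_0$. If $\mu_0>0$, the global margin is asymptotically at most half the local one. Between the two margins, under (15), a locally exponentially stable equilibrium coexists with a two-cycle. Along that cycle the duty ratio alternates between $1$ and $2u^\star-1$, up to $O(\delta)$.

### 6.2 Numerical values

Take the values of [1]: $V_{\rm in}=24$ V, $\mathsf L=1$ mH, $\mathsf C=330$ µF, $\mathsf R=60\ \Omega$ and $V_{\rm o}=35$ V. In SI units, $|B|^2\approx3.49\cdot10^6$, $\mu_0\approx1.75\cdot10^{12}$ and $\mu\approx3.50\cdot10^{12}$.

For comparison, consider the PI fed with the measured output $B^\top e_k$. The argument of Proposition 5.3(ii) shows that it is unstable when $hK_PB^\top\Theta(hA_0)B>1$, that is, for $K_P$ above approximately $2/(|B|^2\delta)$. The table lists the leading terms of the limits on $K_P$ for $K_D=0$.

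| $\delta$ (s) | Measured output, $\frac{2}{\lvert B\rvert^2\delta}$ | Midpoint, global, $\frac{24}{\mu\delta^3}$ | Midpoint, local, $\frac{24}{\mu_0\delta^3}$ |
|---|---|---|---|
| $5\cdot10^{-5}$ | $0.011$ | $55$ | $110$ |
| $5\cdot10^{-4}$ | $0.0011$ | $0.055$ | $0.11$ |

These are asymptotic values rather than certified bounds, since we have not computed $\delta_0$.

The test (23) does not need fast sampling. The values $\delta=5\cdot10^{-3}$, $K_P=0.1$ and $K_D=6\cdot10^{-4}$ all occur in the simulations of [1], where the plant is the midpoint model. Taken together they give

$$\chi\approx1+|B|^2\big(1.31\,hK_P-1.18\,K_D\big)\approx-1.3\cdot10^3.$$

This tuning globally stabilizes the midpoint model, yet makes the equilibrium of the sampled CT converter unstable for every $K_I$.

## 7 Concluding Remarks and Future Research

On the CT averaged converter, the midpoint PID-PBC is in general not stable for all gains. With bounded duty ratios, fast sampling and the side conditions (15), its global margin is asymptotically $24/(\mu\delta^3)$ when $\mu>0$. The obstruction is an oscillation at half the sampling frequency. This explains why $\mu$ involves only the even part of $q$ and the symmetric part of the input set. For one input, a derivative time slightly above $\mu\delta^3/(24|B|^2)$ removes the upper limit on the gain.

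We have not obtained explicit values of $\delta_0$ and $\theta$, nor treated unstructured integral and derivative gain matrices. The analysis also assumes exact parameters, no computational delay and no switching ripple. Each of these effects adds a prediction error and may lower the margin, and quantifying them is left for future work.
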